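# The Price of Self-Exploration: How Many Reward Models Does Online Alignment Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online alignment must discover good responses that the base model almost never produces. Self-exploring objectives promise to do this with one reward model in place of an ensemble, but their guarantees assume that a nonconvex objective is maximized globally. We determine what any method can achieve when it explores by generating responses. In the log-linear model, we allow $n$ generations, each optimizing an arbitrary function of $m$ linear reward heads, and set $h=m+\log n$. For every symmetric convex feature set, the number of preference labels needed is governed by its *ensemble dimension* $k$. This is the number of directions that must be removed to bring the radius of the set down to $\varepsilon$ and its Gaussian width down to $\varepsilon\sqrt h$. Once $n\ge\mathrm{poly}(k/\varepsilon)$, random heads learn an $\varepsilon$-optimal policy from $\tilde O(k^2/\varepsilon^2)$ labels. Every method needs $\Omega(k/\varepsilon^2)$ labels, and $\Omega(k^2/\varepsilon^2)$ when the width is the binding constraint. The upper and lower bounds evaluate $k$ at arguments that differ by a constant factor in $\varepsilon$ and a polylogarithmic factor in $h$. In particular, one reward model cannot replace an ensemble. With $e^L$ responses and $D\ge L$ parameters, there are problems that $\lceil L\rceil$ heads solve with $O(1)$ generations and labels, while every single-head method needs $e^{\Omega(L)}$ generations or $\Omega(DL)$ labels.

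## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) improves a language model using comparisons between responses. It receives feedback only on responses that are actually generated. When the best response is exponentially unlikely under the base model, sampling from that model is not enough, and the learner has to search.

One way to search is to keep an ensemble of reward models and use their disagreement as a measure of uncertainty (Dwaracherla et al., 2024). Self-Exploring Language Models (SELM; Zhang et al., 2024) offer a cheaper way. They bias a single reward model toward having a large maximum, which adds one term to the loss of Direct Preference Optimization (DPO; Rafailov et al., 2023). The intended benefits are that no ensemble is needed and that extrapolation is guided toward promising responses. The accompanying theory, however, concerns the global maximizer of the biased objective. A training procedure has to find that maximizer from the responses it can generate. Whether the ensemble is dispensable is therefore left open, especially when parameters far outnumber labels.

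The obstacle is visible in one formula. Let $A$ contain the parts of the response features that the learner does not yet understand, and score them with $m$ independent Gaussian reward heads. Then

$$
\mathbb E\max_{z\in A}\Big(\frac1m\sum_{i=1}^m\langle g_i,z\rangle^2\Big)^{1/2}\asymp \operatorname{rad}(A)+\frac{w(A)}{\sqrt m},\tag{1}
$$

where $\operatorname{rad}$ is the radius and $w$ is the Gaussian width. The first term is the score of the most novel response. The second is the score that some ordinary response attains by chance. With exponentially many responses, the second term can hide the first.

In this paper, we show that (1) limits every method, whatever its objective, optimizer or schedule of reference policies. It leads to a complexity measure that determines the label cost of alignment for every symmetric convex feature geometry (Theorem 5.5). The upper bound is attained by heads that are purely random. Thus, when heads are the bottleneck, guided extrapolation has essentially no minimax advantage over indiscriminate extrapolation.

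We also locate the required ensemble size up to a constant. For a response space $\mathcal Y$, having $m+\log n$ of order $\log|\mathcal Y|$ always removes the obstacle and is sometimes necessary (Corollary 5.4). On the hard instances, the exact maximizer of the SELM bonus finds the best response immediately. The difficulty lies in computing that maximizer.

## 2 Related Work

**Optimistic Preference Optimization.** Zhang et al. (2024), Xie et al. (2024) and Cen et al. (2024) add an optimistic value term to the preference loss and analyze its global optimizer. Li and Yan (2025) give instances on which the sampling protocols of these methods are slow. Huang et al. (2026) analyze gradient methods with reference resets, at a cost governed by the coverage of the base model. Our lower bounds concern all algorithms in an oracle model, and our upper bound needs no coverage.

**Computational Cost of Exploration.** The closest work is by Foster, Mhammedi and Rohatgi (2025), from whom we take the idea of counting generations and labels separately. Their strongest oracle samples from a log-linear policy whose parameter lies in a fixed bounded set. They prove a worst-case lower bound in terms of coverage, give an inference-time algorithm that matches it, and prove computational hardness for training-time exploration with proper policies. We allow unbounded weights, several heads and arbitrary nonlinear scores, and we give bounds for each feature geometry. Spanner methods explore with a linear optimization oracle at a cost polynomial in the full dimension (Zhu et al., 2022). Our results say when that dimension can be replaced by a smaller one. The idea of hiding a spike in a ball comes from oracle lower bounds for diameters of convex bodies (Brieden et al., 1998).

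**Ensembles and Experimental Design.** Bonuses based on random targets or disagreement appear in Burda et al. (2019), Pathak et al. (2019) and Ash et al. (2022). Our algorithm combines such a bonus with label-free design in the style of Zanette et al. (2021). What is new is its analysis and its optimality. Ensemble size has been studied closely for ensemble sampling (Lu and Van Roy, 2017; Janz et al., 2026; Hwang and Oh, 2026), with lower bounds specific to that algorithm. Katz-Samuels et al. (2020) use Gaussian width to bound statistical error in pure exploration. Here it also measures a computational obstruction.

## 3 Background

**Log-Linear Language Models.** Prompts are drawn from $\nu$, responses lie in a finite set $\mathcal Y$, and the base policy $\pi_{\rm ref}$ has full support. Each prompt-response pair has a feature $\phi(x,y)\in\mathbb R^D$ with $\|\phi(x,y)\|\le1$. A *head* is a vector $\theta\in\mathbb R^D$. It defines a reward $r_\theta=\langle\theta,\phi\rangle$ and a policy

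$$
\pi_\theta(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp(r_\theta(x,y)/\beta),\qquad \beta>0.
$$

**Preference Feedback.** The true reward is $r^*=r_{\theta^*}$, where $\|\theta^*\|\le1$. Each label is an independent Bradley–Terry comparison, preferring $y$ to $y'$ with probability $\sigma(r^*(x,y)-r^*(x,y'))$ for the logistic function $\sigma$. The objective

$$
\mathcal J(\pi)=\mathbb E_{x\sim\nu}\big[\mathbb E_{y\sim\pi(\cdot\mid x)}r^*(x,y)-\beta\,\mathrm{KL}(\pi(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x))\big]
$$

is maximized by $\pi^*=\pi_{\theta^*}$. A learner with output $\hat\pi$ is *$\varepsilon$-accurate* on a class of instances if $\mathbb E[\mathcal J(\pi^*)-\mathcal J(\hat\pi)]\le\varepsilon$ on each of them.

**Generation with Reward Heads.** The learner knows $\mathcal Y,\pi_{\rm ref},\beta,D$ and may draw prompts freely. It accesses the features only by generating.

**Definition 3.1.** An *$m$-head generation* specifies a prompt $x$, a matrix $\Theta\in\mathbb R^{m\times D}$ and a measurable score $F:\mathcal Y\times\mathbb R^m\to\mathbb R$. It returns

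$$
y\in\arg\max_{y\in\mathcal Y}F(y,\Theta\phi(x,y))
$$

and its feature $\phi(x,y)$. Ties are broken in a fixed order. An *$(m,n,T)$-learner*, with $m,n\ge1$, makes at most $n$ such generations and requests at most $T$ labels on pairs of returned responses. It may be adaptive and randomized, and its other computation is unrestricted. Its output is a policy that answers each prompt by one randomized $m$-head generation.

Adding $\log\pi_{\rm ref}(y\mid x)$ and independent Gumbel variables to the scores turns maximization into softmax sampling. Hence a sample from any $\pi_\theta$ costs one single-head generation.

Up to a constant, the SELM bonus is

$$
\mathcal F(\theta)=\beta\,\mathbb E_x\mathrm{KL}(\pi_{\rm ref}\,\|\,\pi_\theta),\qquad \nabla\mathcal F(\theta)=\mathbb E_{\pi_\theta}\phi-\mathbb E_{\pi_{\rm ref}}\phi.\tag{2}
$$

The DPO loss depends only on feature differences. So SELM trained by stochastic gradients is a single-head learner. This remains true with reference resets, which just add heads together. Exact partition functions are not provided, although the learner may estimate them by sampling.

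Thompson sampling and ensemble sampling are also single-head learners. A maximum over ensemble members costs one generation per member, and reranking generated candidates is free. A bonus computed from $\phi$ by any network with first-layer width $m$ uses $m$ heads.

**Notation.** The projections onto a subspace $V$ and its orthogonal complement are $P_V$ and $P_V^\perp$. Matrix norms are operator norms unless marked. The symbols $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

## 4 Exploration with Random Reward Heads

### 4.1 Disagreement Objective and Ensemble Dimension

For a bounded set $A$ and a standard Gaussian vector $g$, define

$$
\operatorname{rad}(A)=\sup_{z\in A}\|z\|,\qquad w(A)=\mathbb E\sup_{z\in A}|\langle g,z\rangle|,\qquad \rho_h(A)=\operatorname{rad}(A)+\frac{w(A)}{\sqrt h}.
$$

All three are monotone under inclusion and subadditive under Minkowski sums. A linear map $S$ increases each by a factor of at most $\|S\|$. If $A$ has at most $M\ge2$ points, then

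$$
\rho_h(A)\le3\operatorname{rad}(A)\qquad\text{whenever }h\ge\log M.\tag{3}
$$

Suppose that we maximize the disagreement of $m$ random heads, repeat this $s$ times, and keep the best result. The following form of (1) shows that the repetitions are worth $\log s$ extra heads. Derivations for this subsection are in Appendix A.

**Lemma 4.1.** Let $G_1,\dots,G_s$ be independent $m\times D$ standard Gaussian matrices. Put $h=m+\log s$ and $Z=\max_l\sup_{z\in A}\|G_lz\|$. Then

$$
\sqrt h\,\rho_h(A)\lesssim\mathbb EZ\le(\mathbb EZ^2)^{1/2}\lesssim\sqrt h\,\rho_h(A).
$$

The learner should keep removing directions until this score is small. That suggests the complexity measure.

**Definition 4.2 (Ensemble Dimension).**

$$
\dim_h(K,\varepsilon)=\min\{\dim V:\ \rho_h(P_V^\perp K)\le\varepsilon\}.
$$

At $h=\infty$ the width term disappears. Thus $\dim_\infty(K,\varepsilon)$ is the usual approximate rank, the least dimension of a subspace within distance $\varepsilon$ of every point of $K$.

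### 4.2 Algorithm

The algorithm first collects pairs without using labels. It then estimates their reward differences and fits one head. To estimate a difference, it takes independent labels $o_1,\dots,o_{2p-1}\in\{\pm1\}$ for the pair, with $+1$ meaning that the first response wins, and forms

$$
X=\sum_{j=0}^{p-1}\frac{2}{2j+1}\,o_1o_2\cdots o_{2j+1}.\tag{4}
$$

This is the classical estimator of a power series in the mean of a coin, applied to the inverse of the logistic link.

**Algorithm 1: Random-Head Exploration (RHE)**

**Input:** heads $m$, restarts $s$, dimension $k\ge1$, accuracy $\varepsilon\in(0,1]$.

Set $h=m+\log s$, $\ell=\log(4k/\varepsilon)$, $\Lambda_1=I$, and

$$
N=\lceil k(1+k/h)\ell/\varepsilon^2\rceil,\qquad p=\lceil\log(4N)\rceil,\qquad R=\lceil\min(h,k)\,\ell p^2\rceil.
$$

1. For $i=1,\dots,N$:
   - Draw $x_i\sim\nu$ and $y_i'\sim\pi_{\rm ref}(\cdot\mid x_i)$.
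   - For $l=1,\dots,s$, draw a fresh $m\times D$ standard Gaussian matrix $G_{il}$ and generate the response that maximizes $\|G_{il}\Lambda_i^{-1/2}(\phi(x_i,y)-\phi(x_i,y_i'))\|$.
   - Let $y_i$ be the response with the largest of these $s$ scores. Put $\psi_i=\phi(x_i,y_i)-\phi(x_i,y_i')$ and $\Lambda_{i+1}=\Lambda_i+\psi_i\psi_i^\top$.
2. For each $i$, let $\hat\Delta_i$ be the average of $R$ independent copies of (4) for $(y_i,y_i')$.
3. Return $\pi_{\hat\theta}$, where $\hat\theta=\Lambda_{N+1}^{-1}\sum_i\psi_i\hat\Delta_i$.

## 5 Analysis

Proofs for this section are in Appendices B, C and D.

### 5.1 Random Heads Are Sample-Efficient

**Assumption 5.1 (Low Ensemble Dimension).** There is a subspace $V$ of dimension at most $k$ such that $\rho_h(\{P_V^\perp\phi(x,y):y\in\mathcal Y\})\le\varepsilon$ for every prompt $x$.

The learner does not know $V$.

**Theorem 5.2.** Under Assumption 5.1 with $h=m+\log s$, RHE makes $N(s+1)$ generations, uses $O(k^2\ell^5/\varepsilon^2)$ labels, and satisfies

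$$
\mathbb E[\mathcal J(\pi^*)-\mathcal J(\pi_{\hat\theta})]\lesssim\varepsilon.
$$

These bounds do not involve $D$, $\beta$ or the coverage of $\pi_{\rm ref}$. By (3), once $m\ge\log|\mathcal Y|$, it is enough that the features lie within $\varepsilon/3$ of a $k$-dimensional subspace. An ensemble of size proportional to the response length therefore always adapts to the approximate rank.

### 5.2 One Reward Model Cannot Replace an Ensemble

Let $\mathcal H(M,D,a,\delta)$ be the following class of instances. There is one prompt, there are $M$ responses, $\pi_{\rm ref}$ is uniform, and $\beta=a/(20\log M)$. One response $y^*$ has a feature $u\in\mathbb R^D$ with $0.9a\le\|u\|\le1.1a$. All other features have norm at most $\delta$, and $\theta^*=u/(1.1a)$.

**Theorem 5.3.** There is an absolute constant $c_0>0$ with the following property. Let $0<10\delta\le a\le1/2$ and $L=\log M\le D$. If

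$$
m+\log n\le c_0L\delta^2/a^2\qquad\text{and}\qquad T\le c_0DL/a^2,
$$

then every $(m,n,T)$-learner has expected suboptimality at least $a/2$ on some instance in $\mathcal H(M,D,a,\delta)$.

**Corollary 5.4.** There are absolute constants $c,\delta>0$ such that the following hold on $\mathcal H(M,D,1/2,\delta)$ whenever $1/c\le L=\log M\le D$.

- (a) Every $1/5$-accurate learner with $m+\log n\le cL$ needs more than $cDL$ labels.
- (b) With $m+\log s\ge L$, RHE is $1/5$-accurate using $O(1)$ labels and $O(s)$ generations.
- (c) Every maximizer of the SELM bonus (2) over $\|\theta\|\le1$ satisfies $\pi_\theta(y^*)\ge1/2$.

The label cost thus falls from $\Omega(DL)$ to a constant when $m+\log n$ crosses a threshold of order $L$. A learner can cross it with linearly many heads or with exponentially many generations. Part (c) shows that assuming an exact optimizer of the bonus amounts to assuming that this threshold has been crossed.

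### 5.3 The Ensemble Dimension Governs Every Feature Geometry

The instances above have a special shape. Our main theorem shows that the same obstruction is present in any feature set of large ensemble dimension.

Let $K\subset\mathbb R^d$ be compact, convex and symmetric, with $\operatorname{rad}(K)\le1$. Let $\mathcal M(K)$ contain all instances whose features lie in $SK$ for some linear map $S:\mathbb R^d\to\mathbb R^D$ with $\|S\|\le1$. The learner knows $K$ but not $S$. Define $T_{m,n}(K,\varepsilon)$ as the least $T$ for which some $(m,n,T)$-learner is $\varepsilon$-accurate on $\mathcal M(K)$.

**Theorem 5.5.** There are absolute constants $c,C>0$ such that the following holds for every such $K$ with $\operatorname{rad}(K)\ge C\varepsilon$. Put $h=m+\log n$ and

$$
k_+=\dim_h(K,c\varepsilon),\qquad k_-=\dim_{h\log^4(ed)}(K,C\varepsilon),\qquad k_\infty=\dim_\infty(K,5\varepsilon).
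$$

- (a) If $n\ge(Ck_+/\varepsilon)^5$, then $T_{m,n}(K,\varepsilon)\le Ck_+^2\log^5(Ck_+/\varepsilon)/\varepsilon^2$.
- (b) For all $m$ and $n$, $T_{m,n}(K,\varepsilon)\ge c\max\{k_-,k_\infty\}/\varepsilon^2$.
- (c) If $k_->10k_\infty$, then $T_{m,n}(K,\varepsilon)\ge ck_-^2/\varepsilon^2$.

The condition on the radius excludes only problems on which $\pi_{\rm ref}$ is already $O(\varepsilon)$-optimal. Up to the stated changes in $h$ and $\varepsilon$, parts (a) and (b) determine the label cost within a quadratic gap. Part (c) closes this gap, up to logarithms, whenever limited heads and generations raise the dimension well above the approximate rank.

**Example (Power-Law Features).** Let $K$ be the ellipsoid with semi-axes $i^{-\gamma}$ for $i\le d$. The width of an ellipsoid is comparable to the Euclidean norm of its vector of semi-axes. By interlacing of singular values,

$$
\min_{\dim V=k}\rho_h(P_V^\perp K)^2\asymp(k+1)^{-2\gamma}+\frac1h\sum_{k<i\le d}i^{-2\gamma}\qquad(k<d).
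$$

Fix $\gamma$. Let $d$ be a sufficiently large fixed power of $1/\varepsilon$, and let $n$ be a sufficiently large fixed power of $d$. As $\varepsilon\to0$, Theorem 5.5 gives the following label costs.

| Decay | One head | $d$ heads |
|---|---|---|
| $\gamma>1/2$ | $\tilde\Theta(\varepsilon^{-2-4/(2\gamma-1)})$ | $\tilde O(\varepsilon^{-2-2/\gamma})$ |
| $0<\gamma<1/2$ | $\tilde\Theta(d^2/\varepsilon^2)$ | $\tilde O(\varepsilon^{-2-2/\gamma})$ |

A single head has a strictly worse exponent even when the decay is fast. Below $\gamma=1/2$, it pays for every parameter.

## 6 Conclusion & Future Work

We characterized the label cost of exploration by generation in log-linear alignment. Heads and generations enter through $m+\log n$, and the ensemble dimension converts this budget into a number of labels. Self-exploration with one reward model is subject to this limit, and random heads attain it whenever it is the binding constraint.

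The results treat reward optimization as an oracle and treat the features as fixed. They do not show that a particular RL method can optimize a many-head score, and they do not cover methods that exploit the internal structure of the feature map. We leave open whether the factor $\log^4(ed)$ can be removed, and how to close the gap between $k$ and $k^2$ when heads are plentiful.

## References

- Artstein-Avidan, S., Giannopoulos, A. and Milman, V. (2015). *Asymptotic Geometric Analysis, Part I.* AMS.
- Ash, J., Zhang, C., Goel, S., Krishnamurthy, A. and Kakade, S. (2022). Anti-concentrated confidence bonuses for scalable exploration. *ICLR.*
- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L. and Simonovits, M. (1998). Approximation of diameters: randomization doesn't help. *FOCS.*
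- Burda, Y., Edwards, H., Storkey, A. and Klimov, O. (2019). Exploration by random network distillation. *ICLR.*
- Cen, S. et al. (2024). Value-incentivized preference optimization. arXiv:2405.19320.
- Dwaracherla, V., Asghari, S. M., Hao, B. and Van Roy, B. (2024). Efficient exploration for LLMs. *ICML.*
- Foster, D., Mhammedi, Z. and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.
- Huang, A., Jiang, N., Kakade, S., Malladi, S., Krishnamurthy, A. and Foster, D. (2026). A theory of policy optimization in post-training. arXiv:2611.14467.
- Hwang, T. and Oh, M. (2026). Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.
- Janz, D., Akhavan, A. and Szepesvári, C. (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- Katz-Samuels, J., Jain, L., Karnin, Z. and Jamieson, K. (2020). An empirical process approach to the union bound. *NeurIPS.*
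- Li, G. and Yan, Y. (2025). Towards efficient online exploration for reinforcement learning with human feedback. arXiv:2509.22633.
- Lu, X. and Van Roy, B. (2017). Ensemble sampling. *NeurIPS.*
- Pathak, D., Gandhi, D. and Gupta, A. (2019). Self-supervised exploration via disagreement. *ICML.*
- Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge.
- Rafailov, R. et al. (2023). Direct preference optimization. *NeurIPS.*
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge.
- Xie, T. et al. (2024). Exploratory preference optimization. arXiv:2405.21046.
- Zanette, A., Dong, K., Lee, J. and Brunskill, E. (2021). Design of experiments for stochastic contextual linear bandits. *NeurIPS.*
- Zhang, S. et al. (2024). Self-exploring language models: active preference elicitation for online alignment. arXiv:2405.19332.
- Zhu, Y., Foster, D., Langford, J. and Mineiro, P. (2022). Contextual bandits with large action spaces: made practical. *ICML.*

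## A Derivations in Section 4.1

Monotonicity and subadditivity follow from the definitions. If $\|S\|\le1$, then adding an independent centered Gaussian vector to $S^\top g$ makes it standard. Jensen's inequality gives $w(SA)\le w(A)$, and the general case follows by scaling. For (3), use

$$
w(A)\le\operatorname{rad}(A)\sqrt{2\log(2M)}\le2\operatorname{rad}(A)\sqrt{\log M}.
$$

We use two standard facts (Vershynin, 2018). *Gaussian concentration* says that a $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\lambda\sqrt{2t}$ with probability at most $e^{-t}$. The *Chevet–Gordon inequality* says that $\mathbb E\sup_{z\in A}\|G_1z\|\le w(A)+\sqrt m\operatorname{rad}(A)$.

*Proof of Lemma 4.1.* The map $G\mapsto\sup_{z\in A}\|Gz\|$ is $\operatorname{rad}(A)$-Lipschitz. The two facts and a union bound give

$$
\mathbb P\Big(Z>w(A)+\operatorname{rad}(A)\big(\sqrt m+\sqrt{2(t+\log s)}\big)\Big)\le e^{-t}.
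$$

Integrating proves the upper bound.

For the lower bound, the first row of $G_1$ gives $\mathbb EZ\ge w(A)$. For any fixed $z\in A$, we have $\mathbb E\|G_1z\|\gtrsim\sqrt m\|z\|$. The first rows of the $s$ matrices also give $\mathbb EZ\gtrsim\sqrt{\log s}\,\|z\|$. Take the supremum over $z$ and add the three bounds. ∎

## B Proof of Theorem 5.2

Write $\Psi_{x,y'}=\{\phi(x,y)-\phi(x,y'):y\in\mathcal Y\}$. Assumption 5.1 gives $\rho_h(P_V^\perp\Psi_{x,y'})\le2\varepsilon$. For positive definite $\Lambda$, define

$$
U(\Lambda)=\mathbb E_{x\sim\nu,\,y'\sim\pi_{\rm ref}}\,\rho_h(\Lambda^{-1/2}\Psi_{x,y'}).
$$

If $\Lambda'\succeq\Lambda$, then $\|\Lambda'^{-1/2}\Lambda^{1/2}\|\le1$, and so $U(\Lambda')\le U(\Lambda)$. From now on, $\Lambda=\Lambda_{N+1}$.

**Lemma B.1 (Exploration).** $\mathbb EU(\Lambda)\lesssim\varepsilon$.

*Proof.* Let $Z_i$ be the winning score in iteration $i$. By Lemma 4.1,

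$$
\mathbb EZ_i\gtrsim\sqrt h\,\mathbb EU(\Lambda_i)\ge\sqrt h\,\mathbb EU(\Lambda).\tag{5}
$$

Put $v_i=\Lambda_i^{-1/2}\psi_i$, and let $Q_i$ be the orthogonal projection onto $\Lambda_i^{-1/2}V$. The map $(I-Q_i)\Lambda_i^{-1/2}$ has norm at most one and vanishes on $V$. Hence

$$
Z_i\le\max_l\|G_{il}Q_i\|\,\|Q_iv_i\|+\max_l\sup_{\psi\in\Psi_{x_i,y_i'}}\|G_{il}(I-Q_i)\Lambda_i^{-1/2}P_V^\perp\psi\|.
$$

Lemma 4.1, applied to the unit ball of the range of $Q_i$, gives $\mathbb E\max_l\|G_{il}Q_i\|^2\lesssim h+k$. Using Cauchy–Schwarz on the first term and Lemma 4.1 on the second, we obtain

$$
\mathbb EZ_i\lesssim\sqrt{(h+k)\,\mathbb E\|Q_iv_i\|^2}+\sqrt h\,\varepsilon.\tag{6}
$$

We bound the first term with an elliptical potential restricted to $V$. Let the columns of $B$ be an orthonormal basis of $V$, and put $A_i=B^\top\Lambda_i^{-1}B$. Then $Q_i=\Lambda_i^{-1/2}BA_i^{-1}B^\top\Lambda_i^{-1/2}$. The Sherman–Morrison formula gives

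$$
A_{i+1}=A_i-\frac{b_ib_i^\top}{1+\|v_i\|^2},\qquad b_i=B^\top\Lambda_i^{-1/2}v_i.
$$

Since $b_i^\top A_i^{-1}b_i=\|Q_iv_i\|^2$ and $\|v_i\|\le2$,

$$
\frac{\det A_{i+1}}{\det A_i}=1-\frac{\|Q_iv_i\|^2}{1+\|v_i\|^2}\le\exp(-\|Q_iv_i\|^2/5).
$$

We have $A_1=I$ and $A_{N+1}\succeq(1+4N)^{-1}I$. Therefore $\sum_i\|Q_iv_i\|^2\le5k\log(1+4N)\lesssim k\ell$. Averaging (5) and (6) over $i$ yields

$$
\mathbb EU(\Lambda)\lesssim\sqrt{(1+k/h)k\ell/N}+\varepsilon\lesssim\varepsilon.\qquad∎
$$

*Proof of Theorem 5.2.* Condition on step 1, which uses no labels. Let $\Delta_i=\langle\theta^*,\psi_i\rangle\in[-2,2]$. A label for pair $i$ has mean $t_i=\tanh(\Delta_i/2)$, with $|t_i|<0.77$, and

$$
\Delta_i=\sum_{j\ge0}\frac{2t_i^{2j+1}}{2j+1}.
$$

The estimator (4) therefore has bias at most $2e^{-p/2}\le N^{-1/2}$. It also satisfies $|X|\le2p$. So $\hat\Delta=\Delta+e+\xi$, where $\|e\|\le1$ and each $\xi_i$ is an average of $R$ centered variables bounded by $4p$. All $NR$ of these variables are independent.

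Let $H=\Lambda^{-1/2}[\psi_1,\dots,\psi_N]$. Then $HH^\top=I-\Lambda^{-1}$, so $\|H\|\le1$, and

$$
\Lambda^{1/2}(\hat\theta-\theta^*)=-\Lambda^{-1/2}\theta^*+He+H\xi.
$$

Fix $(x,y')$ and put $A=\Lambda^{-1/2}\Psi_{x,y'}$. The first two vectors on the right have norm at most one. For the third, apply symmetrization, the contraction principle and the comparison of Rademacher with Gaussian sums (Vershynin, 2018, Chapter 6). These give $\mathbb Ef(\xi)\lesssim pR^{-1/2}\,\mathbb Ef(g)$ for every seminorm $f$. Thus

$$
\mathbb E_\xi\sup_{\psi\in\Psi_{x,y'}}|\langle\hat\theta-\theta^*,\psi\rangle|\lesssim\operatorname{rad}(A)+\frac p{\sqrt R}\,w(H^\top A).\tag{7}
$$

If $h\le k$, we use $w(H^\top A)\le w(A)\le\sqrt h\,\rho_h(A)$.

If $h>k$, we use $w(H^\top A)\le\|H\|_F\operatorname{rad}(A)$. The matrix $I-\Lambda^{-1}$ is bounded above by both $I$ and $\Lambda-I$. Taking its trace separately on $V$ and $V^\perp$ gives

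$$
\|H\|_F^2\le k+\sum_i\|P_V^\perp\psi_i\|^2\le k+4N\varepsilon^2\lesssim k\ell.
$$

In both cases, the choice of $R$ makes (7) at most $C\rho_h(A)$.

The policy $\pi_{\hat\theta}$ maximizes the regularized objective with reward $r_{\hat\theta}$. Hence

$$
\mathcal J(\pi^*)-\mathcal J(\pi_{\hat\theta})\le\langle\theta^*-\hat\theta,\mathbb E_{\pi^*}\phi-\mathbb E_{\pi_{\hat\theta}}\phi\rangle\le2\,\mathbb E_{x,y'}\sup_{\psi\in\Psi_{x,y'}}|\langle\hat\theta-\theta^*,\psi\rangle|.
$$

The expectation of the right side is at most $C\,\mathbb EU(\Lambda)\lesssim\varepsilon$ by Lemma B.1.

Finally, $p\lesssim\ell$ and $(1+k/h)\min(h,k)\le2k$. The number of labels is therefore $NR(2p-1)\lesssim k^2\ell^5/\varepsilon^2$. ∎

## C Proofs of Theorem 5.3 and Corollary 5.4

### C.1 Proof of Theorem 5.3

Draw the following independently: a uniform index $y^*\in[M]$, a vector $u\sim\mathsf p_1=\mathcal N(0,a^2I/D)$, and vectors $\zeta_y\sim\mathsf p_0=\mathcal N(0,\delta^2I/(9D))$ for all $y\in[M]$. Give $y^*$ the feature $u$, give every other $y$ the feature $\zeta_y$, and set $\theta^*=u/(1.1a)$.

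The hypotheses imply $D\ge L\ge100/c_0$. Since $M\le e^D$, Gaussian concentration gives

$$
\mathbb P(\max_y\|\zeta_y\|>\delta)\le Me^{-2D}\le e^{-D},\qquad \mathbb E\max_y\|\zeta_y\|^2\lesssim\delta^2.
$$

Concentration also applies to $\|u\|$. For small $c_0$, the instance therefore belongs to $\mathcal H(M,D,a,\delta)$ with probability at least $0.99$. We extend the learner arbitrarily, within its budgets, to all other inputs.

Count one draw from the output policy as an additional generation, and put $n'=n+1$. Define the *blind run* by maximizing only over $y\ne y^*$ in every generation, with labels still drawn according to $\theta^*$. This run is determined by its labels $o$ and by

$$
\omega=\big(y^*,(\zeta_y)_{y\ne y^*},\text{the learner's random seed}\big).
$$

Let $W_i\subset\mathbb R^D$ be the set of features with which $y^*$ would have won generation $i$ of the blind run. Let $\mathcal E=\{u\in\bigcup_iW_i\}$. The real and blind runs agree until $y^*$ first wins. Hence the real run returns $y^*$ with probability $\mathbb P(\mathcal E)$.

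**Step 1: an ordinary response rarely wins.** Consider a third run that uses all the features $(\zeta_y)_{y\in[M]}$ and labels drawn according to $\theta^*$. It is independent of $y^*$, so it returns $y^*$ with probability at most $n'/M$. It agrees with the blind run until the first $i$ with $\zeta_{y^*}\in W_i$. Since $\zeta_{y^*}$ is independent of the blind run,

$$
\mathbb E\,\mathsf p_0(W_i)\le n'/M\qquad\text{for every }i.\tag{8}
$$

**Step 2: a few heads cannot recognize the exceptional response.** Put $t=L\delta^2/(100a^2)$. For small $c_0$, we have $m\le t$ and $\log(2n'^2)\le t/2$.

Fix the blind run. Whether a vector belongs to $W_i$ depends only on its projection $z$ onto the row space of $\Theta_i$, which has dimension at most $m$. Under $\mathsf p_1$, with probability at least $1-e^{-t}$,

$$
D\|z\|^2\le a^2(\sqrt m+\sqrt{2t})^2\le6a^2t.
$$

On this event, the ratio of the densities of $z$ under $\mathsf p_1$ and $\mathsf p_0$ is at most

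$$
\exp\big(9D\|z\|^2/(2\delta^2)\big)\le\exp(27a^2t/\delta^2)=e^{0.27L}.
$$

Therefore $\mathsf p_1(W_i)\le e^{0.27L}\mathsf p_0(W_i)+e^{-t}$. Let $\mathbb Q$ be the product of the marginal laws of $u$ and $(\omega,o)$. By (8),

$$
\mathbb Q(\mathcal E)\le n'\big(n'e^{-0.73L}+e^{-t}\big)\le2n'^2e^{-t}\le e^{-t/2}.\tag{9}
$$

**Step 3: each label reveals little.** Given $\omega$ and the earlier labels, the feature difference $\psi_j$ in the $j$th comparison is fixed. (Take $\psi_j=0$ for unused comparisons.) The conditional density of $u$ is its Gaussian density times a product of logistic likelihoods, and this product is log-concave.

The Brascamp–Lieb inequality (1976) says that reweighting $\mathcal N(0,\tau^2I)$ by a log-concave function gives covariance at most $\tau^2I$. So the conditional variance of $\langle\theta^*,\psi_j\rangle$ is at most $\|\psi_j\|^2/D$.

Bernoulli laws with logits $z$ and $z'$ have KL divergence at most $(z-z')^2/8$. Compare each label with the Bernoulli law whose logit is the conditional mean of $\langle\theta^*,\psi_j\rangle$. Since $u$ is independent of $\omega$, the chain rule gives

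$$
I(u;\omega,o)=\sum_{j\le T}I(u;o_j\mid\omega,o_{<j})\le\sum_{j\le T}\frac{\mathbb E\|\psi_j\|^2}{8D}\lesssim\frac{T\delta^2}{D}.\tag{10}
$$

**Step 4: conclusion.** Data processing for the event $\mathcal E$ gives $I(u;\omega,o)\ge\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))-\log2$. By (9), (10) and $t\ge1/(100c_0)$,

$$
\mathbb P(\mathcal E)\lesssim\frac{Ta^2}{DL}+\frac1t\lesssim c_0.
$$

Choose $c_0$ so that $\mathbb P(\mathcal E)\le0.04$. Then some instance in $\mathcal H(M,D,a,\delta)$ has $\mathbb E\hat\pi(y^*)\le0.05$.

On that instance, $r^*(y^*)=\|u\|^2/(1.1a)\ge0.73a$, and every other reward is at most $a/10$. The point mass on $y^*$ shows that $\mathcal J(\pi^*)\ge r^*(y^*)-a/20$. The expected suboptimality is thus at least $0.95\cdot0.73a-0.15a\ge a/2$. ∎

### C.2 Proof of Corollary 5.4

For (b), take $V=\operatorname{span}(u)$. By (3), Assumption 5.1 holds with $k=1$ and $\varepsilon=3\delta$. Fix $\delta\le1/20$ small enough that Theorem 5.2 gives accuracy $1/5$. Part (a) is then Theorem 5.3 with $a=1/2$.

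For (c), use the variational formula

$$
\mathcal F(\theta)=\max_\pi\{\mathbb E_\pi r_\theta-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})\}-\mathbb E_{\pi_{\rm ref}}r_\theta,
$$

whose maximum is attained at $\pi_\theta$. On the unit ball, $|\mathbb E_{\pi_{\rm ref}}r_\theta|\le\delta+1/M$. Since $\beta L=1/40$,

$$
\mathcal F(u/\|u\|)\ge\|u\|-\tfrac1{40}-\delta-\tfrac1M,\qquad \mathcal F(\theta)\le\pi_\theta(y^*)\|u\|+2\delta+\tfrac1M.
$$

For small $c$ we have $M\ge40$. A maximizer therefore satisfies $(1-\pi_\theta(y^*))\|u\|\le\frac1{40}+3\delta+\frac2M\le0.225$. The claim follows from $\|u\|\ge0.45$. ∎

## D Proof of Theorem 5.5

The lower bound has two sources. A large residual radius gives many independent responses that must all be tested. A large residual width gives a projection of $K$ containing a high-dimensional ball, in which Theorem 5.3 hides a response.

### D.1 Large Radius

**Lemma D.1.** If $\operatorname{rad}(K)>5\varepsilon$, then $T_{m,n}(K,\varepsilon)\ge k_\infty/(200\varepsilon^2)$ for all $m,n$.

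*Proof.* Put $\Delta=5\varepsilon$ and $k=\max(k_\infty,2)$. We first find $z_1,\dots,z_k\in K$ and $\theta_1,\dots,\theta_k$ in the unit ball such that

$$
\langle\theta_i,z_i-z_l\rangle=\Delta\qquad\text{for all }l\ne i.
$$

If $k_\infty=1$, take a longest vector $z_1\in K$, put $z_2=-z_1$, and let $\theta_i=\Delta z_i/(2\|z_i\|^2)$.

Otherwise, choose $z_1,\dots,z_k\in K$ to maximize the volume of their parallelepiped. This volume is positive because $K$ spans at least $k_\infty$ dimensions. Each $z_i$ is then a point of $K$ farthest from the span of the others. That span has dimension $k_\infty-1$, so the distance exceeds $\Delta$. Take $\theta_i$ along the component of $z_i$ orthogonal to that span, scaled so that $\langle\theta_i,z_i\rangle=\Delta$.

Consider one prompt with these $k$ responses, uniform $\pi_{\rm ref}$ and $\beta=\Delta/(8\log k)$. Let $\mathbb P_i$ be the law of the run under $\theta_i$, and let $\mathbb P_0$ be its law under $\theta^*=0$. If $T_i$ counts the comparisons involving response $i$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\Delta^2\mathbb E_0T_i/8$ and $\sum_iT_i\le2T$. If $T\le k/(8\Delta^2)$, Pinsker's inequality gives

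$$
\frac1k\sum_i\mathbb E_i\hat\pi(i)\le\frac1k+\sqrt{\frac{T\Delta^2}{8k}}\le\frac58.
$$

For some $i$, the expected suboptimality is then at least $3\Delta/8-\beta\log k=\Delta/4>\varepsilon$. ∎

### D.2 Large Width

For a symmetric compact convex set $K$, let $\mu_j(K)$ be the largest $r$ such that, for some $j$-dimensional subspace $E$, the set $P_EK$ contains the centered ball of radius $r$ in $E$. Set $\mu_j(K)=0$ if there is no such subspace.

We use two classical results (Pisier, 1989; Artstein-Avidan et al., 2015, Chapters 6 and 7). Here $A\subset\mathbb R^q$ is a symmetric convex body and $A^\circ$ is its polar.

- **The $\ell$-position** (Figiel, Tomczak-Jaegermann and Pisier). Some invertible linear map $\Gamma$ satisfies $w(\Gamma A)\,w((\Gamma A)^\circ)\le Cq\log(eq)$.
- **The low $M^*$ estimate** (Milman; Pajor and Tomczak-Jaegermann). For $1\le j<q$, some subspace $E$ of codimension $j$ satisfies $\operatorname{rad}(A\cap E)\le Cw(A)/\sqrt j$.

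The next lemma combines them by a halving argument of the kind introduced by Milman.

**Lemma D.2.** For every symmetric compact convex set $K$ in a Euclidean space of dimension at most $d$, and every integer $k\ge1$, there is a subspace $V$ of dimension at most $4k$ with

$$
w(P_V^\perp K)\lesssim\log^2(ed)\max_{j\ge k}\sqrt j\,\mu_j(K).
$$

*Proof.* First let $A$ be a symmetric convex body in dimension $q>4k$. Scale the map $\Gamma$ so that

$$
w((\Gamma A)^\circ)=\sqrt q,\qquad w(\Gamma A)\lesssim\sqrt q\log(eq).
$$

By polar decomposition and rotation invariance, we may assume that $\Gamma$ is positive definite. Let $E_1$ be spanned by eigenvectors for its $\lceil q/2\rceil$ smallest eigenvalues, and let $\lambda$ be the largest of these eigenvalues. Since $\|P_{E_1}^\perp\Gamma^{-1}\|\le1/\lambda$,

$$
w(P_{E_1}^\perp A)\lesssim\sqrt q\log(eq)/\lambda.\tag{11}
$$

Apply the low $M^*$ estimate to $(\Gamma A)^\circ$. It gives a subspace $E_2$ of codimension $\lfloor q/4\rfloor$ with $\operatorname{rad}((\Gamma A)^\circ\cap E_2)\le C$. Equivalently,

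$$
\sup_{z\in A}\langle\Gamma\theta,z\rangle\ge\|\theta\|/C\qquad\text{for all }\theta\in E_2.
$$

On $E_1$ we have $\|\Gamma\theta\|\le\lambda\|\theta\|$. The subspace $E=\Gamma(E_1\cap E_2)$ has dimension $j\ge q/4\ge k$, and every $\eta\in E$ satisfies $\sup_{z\in A}\langle\eta,z\rangle\ge\|\eta\|/(C\lambda)$. Hence $P_EA$ contains the ball of radius $1/(C\lambda)$, so $1/\lambda\le C\mu_j(A)$. Substituting into (11),

$$
w(P_{E_1}^\perp A)\lesssim\log(eq)\sqrt j\,\mu_j(A).\tag{12}
$$

Now start from $V_0=\operatorname{span}K$. While $\dim V_i>4k$, apply (12) to $A=P_{V_i}K$ inside $V_i$, and let $V_{i+1}$ be the resulting $E_1$. We have $\mu_j(P_{V_i}K)\le\mu_j(K)$, because $P_EP_{V_i}=P_E$ for $E\subset V_i$. The process stops after $O(\log(ed))$ steps at a subspace $V$ of dimension at most $4k$. Finally,

$$
P_V^\perp K\subset\sum_i(P_{V_i}-P_{V_{i+1}})K.
$$

Summing (12) proves the lemma. ∎

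### D.3 Proof of Theorem 5.5

**Part (a).** Take $s=\lceil\sqrt n\rceil$, so that $m+\log s\ge h/2$. Let $V$ attain $k_+$, and note that $k_+\ge1$. For any $S$ with $\|S\|\le1$, we have $P_{SV}^\perp S=P_{SV}^\perp SP_V^\perp$. Every instance in $\mathcal M(K)$ therefore satisfies Assumption 5.1 with subspace $SV$, parameter $m+\log s$ and accuracy $\sqrt2c\varepsilon$.

For small $c$, Theorem 5.2 makes RHE $\varepsilon$-accurate with the stated number of labels. For large $C$, the condition on $n$ gives $n\ge4N^2$, and hence $N(s+1)\le n$.

**Parts (b) and (c).** Take $C\ge55$, so that $k_\infty\ge1$. Suppose that an $(m,n,T)$-learner is $\varepsilon$-accurate on $\mathcal M(K)$. Let $z_0$ be a longest vector in $K$, and regard $K'=K\cap z_0^\perp$ as a subset of $z_0^\perp$. Put

$$
a=25\varepsilon,\qquad k=\max\Big\{k_\infty+1,\ \Big\lceil a\sqrt{T/(c_0\log2)}\Big\rceil\Big\}.
$$

We claim that

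$$
\sqrt j\,\mu_j(K')\lesssim\varepsilon\sqrt h\qquad\text{for all }j\ge k.\tag{13}
$$

Fix $j\ge k$ with $r=\mu_j(K')>0$, attained on a subspace $E\subset z_0^\perp$. Let $V_\infty$ attain $k_\infty$. Since $j>k_\infty$, there is a unit vector $\eta\in E\cap V_\infty^\perp$. Thus

$$
r\le\sup_{z\in K}\langle\eta,z\rangle\le5\varepsilon.
$$

So $\delta=r/2$ satisfies $10\delta\le a$. Also $a\le1/2$, because $55\varepsilon\le\|z_0\|\le1$.

Identify $E$ with $\mathbb R^j$. For any $u\in E$ with $\|u\|\le1.1a$, define

$$
S=\tfrac12P_E+\frac{uz_0^\top}{\|z_0\|^2}.
$$

Since $1.1a\le\|z_0\|/2$, we have $\|S\|\le1$. Moreover $Sz_0=u$, and $SK'$ contains the ball of radius $\delta$ in $E$. It follows that

$$
\mathcal H(2^j,j,a,\delta)\subset\mathcal M(K).
$$

Apply Theorem 5.3 with $D=j$ and $L=j\log2$. The definition of $k$ gives $T\le c_0DL/a^2$. The learner has error at most $\varepsilon<a/2$ on this class, so the other hypothesis of that theorem must fail. That is, $h>c_0L\delta^2/a^2$, which proves (13).

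By Lemma D.2, there is a subspace $V'$ of dimension at most $4k$ with $w(P_{V'}^\perp K')\lesssim\varepsilon\sqrt h\log^2(ed)$. Every $z\in K$ can be written as $\alpha z_0+z'$ with $z'\perp z_0$. Here $|\alpha|\le1$ because $z_0$ is longest, so $z'\in2K'$. The subspace $V=V_\infty+V'+\operatorname{span}(z_0)$ has dimension at most $5k$ and satisfies

$$
\operatorname{rad}(P_V^\perp K)\le5\varepsilon,\qquad w(P_V^\perp K)\le2w(P_{V'}^\perp K')\lesssim\varepsilon\sqrt{h\log^4(ed)}.
$$

For large $C$, this proves $k_-\le5k$.

If $k_->10k_\infty$, then $k>2k_\infty\ge k_\infty+1$. So the second term in the definition of $k$ attains the maximum, and it is at least $3$. Hence $k_-\lesssim\varepsilon\sqrt T$, which is (c).

Part (b) follows from (c) when $k_->10k_\infty$, and from Lemma D.1 otherwise. ∎
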